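\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Lyapunov Functions as Exact Sums of Squares:\\ The Critical Sobolev Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Koopman approach to stability, a Lyapunov function and its decay rate are encoded by positive operators on a reproducing kernel Hilbert space (RKHS), and the decay rate is assumed to be a sum of squares in that space. We ask when smoothness and nonnegativity already provide \emph{finitely many} such squares.
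We prove that every nonnegative function in $C_c^\infty(\R^d)$ is a sum of $m(d)$ squares of $W^{s,p}$ functions whenever $1\le p<\infty$ and $s<2+2/p$. The Fefferman--Phong theorem gives $s=2$.
For $d\ge3$ our exponent is optimal: a single function has no such decomposition for any $s>2+2/p$. The endpoint is not decided.
As a consequence, there is a linear--radial Sobolev kernel that represents all smooth nonnegative functions vanishing at the origin by positive operators of finite rank if and only if $d\le5$.
For $d\ge6$, every system with a smooth strict Lyapunov function also has one that no such kernel represents by a positive operator of finite trace.
\end{abstract}
\noindent\textbf{Keywords:} Lyapunov function, Sum of squares, Sobolev space, Reproducing kernel Hilbert space, Koopman operator

\section{Introduction}
The stability of a linear system is certified by a quadratic form, and every nonnegative quadratic form is a sum of squares of linear functions. The \emph{Koopman operator} carries the first half of this statement to nonlinear systems, by replacing the matrix Lyapunov equation with an operator equation on a function space \cite{BH,TY}. The second half then becomes an assumption. Tang and Ye \cite{TY}, working on an RKHS of Sobolev type, take a decay rate of the form $w=\sum_i\omega_i^2$ and learn the first $N$ of the functions $\omega_i$ from data. Their error bound contains the factor $\sum_{i\le N}\|\omega_i\|^2$ and a truncation term, which disappears if $w$ is an \emph{exact sum of squares} with $N$ terms. This leads to the question studied here: \emph{can the kernel be chosen so that every smooth decay rate is an exact sum of squares?}

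If the zeros of $w$ are nondegenerate, the Morse lemma gives a decomposition. The theory of kernel sums of squares uses hypotheses of this kind, either at isolated zeros \cite{RMB} or along manifolds of zeros \cite{MBR}. They exclude decay rates that vanish to higher order and semidefinite rates with singular zero sets. Without them, two requirements compete. The space $W^{s,2}(\R^d)$ is an RKHS only for $s>d/2$, whereas the functions being squared cannot be very regular, however smooth $w$ is.

The second requirement has been studied on the H\"older scale. Fefferman and Phong \cite{FP} showed that a nonnegative $C^{3,1}$ function is a finite sum of squares of $C^{1,1}$ functions; see also \cite{Guan,Mac}. In one variable, any finite regularity can be reached \cite{Bony}. In four or more variables, even $C^2$ fails for some polynomials \cite{BBCP}, and decompositions in $C^{2,\delta}$ need additional hypotheses on $w$ \cite{KS}. On the Sobolev scale, the Fefferman--Phong theorem gives the order $s=2$, which yields an RKHS only for $d\le3$. The quartic counterexample in four variables excludes $s>2+4/p$. Roots of smooth functions are known to behave better in integral norms than in uniform norms \cite{GG}, but we know of no earlier determination of the Sobolev exponent for sums of squares.

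This paper determines that exponent for $d\ge3$ and applies it to Lyapunov functions.
\begin{itemize}
\item For $1\le p<\infty$ and $s<2+2/p$, every nonnegative $w\in C_c^\infty(\R^d)$ is a \emph{finite sum of squares in $W^{s,p}$}. The number of squares depends only on $d$, and nothing is assumed about the zeros. (See Section~\ref{sec:sos}.)
\item For $d\ge3$ this fails for all $s>2+2/p$. The obstruction is that decompositions of quartics in two variables \emph{cannot depend continuously on the coefficients}, as Delzell \cite{Delzell} discovered. (See Section~\ref{sec:sharp}.)
\item For the linear--radial kernel of order $d/2<s<\min\{3,d/2+1\}$, every smooth decay rate is represented by an operator of \emph{finite rank}. Such an order exists exactly when $d\le5$. For $d\ge6$ no order works, even if all positive operators of finite trace are allowed. (See Section~\ref{sec:lyap}.)
\end{itemize}

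\section{Preliminaries}\label{sec:prelim}
We consider a system
\begin{equation}\label{eq:system}
z_{t+1}=f(z_t),\qquad f:\X\to\X,\quad f(0)=0,
\end{equation}
where $\X\subset\R^d$ is compact, $0\in\mathrm{int}(\X)$, and $f$ is the restriction of a smooth map. Smooth always means $C^\infty$. The Koopman operator is $Ag=g\circ f$.
A \emph{smooth decay rate} is the restriction to $\X$ of a nonnegative smooth function on $\R^d$ that vanishes at $0$. A \emph{smooth strict Lyapunov function} is a function $v$ of this kind with $v(f(z))<v(z)$ on $\X\setminus\{0\}$.

We write $B$ for the open unit ball, $|D^kg|=\sup_{|e|=1}|\partial_e^kg|$, and $\|g\|_{C^N}=\sum_{k\le N}\sup|D^kg|$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on the function, point or scale under consideration.

\subsection{Sobolev Spaces and Kernel Quadratic Forms}
Throughout, $1\le p<\infty$, and $W^{s,p}$ is the Sobolev--Slobodeckij space. For $s\le4$, it is locally preserved by multiplication with $C^4$ functions, by $C^4$ changes of coordinates, and by adding a dummy variable. An infinite sum of squares is written as $|\Omega|^2$, where $\Omega=(\omega_i)$ takes values in $\ell^2$.

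\begin{lemma}[Slices and traces; \cite{Tr83}, Sections 2.5.13 and 2.7]\label{lem:trace}
Let $d\ge3$, write $z=(x,y)\in\R^2\times\R^{d-2}$, and let $0<\sigma<\min\{1,s-2-2/p\}$. Then for $\Omega\in W^{s,p}(\R^d;\ell^2)$,
\[
\int\|\Omega(\cdot,y)\|_{C^{2,\sigma}}^p\,dy+\|\Delta_x\Omega(0,\cdot)\|_{W^{\sigma,p}}^p\lesssim\|\Omega\|_{W^{s,p}}^p .
\]
\end{lemma}
\noindent The cited results are scalar. The $\ell^2$-valued version follows by applying them to $\sum_i\gamma_i\omega_i$, with independent standard Gaussian $\gamma_i$, and taking expectations.

A \emph{linear--radial kernel of order $s>d/2$} \cite{TY0,TY} is $\kappa(z,z')=(z\cdot z')\rho(|z-z'|)$, where the Fourier transform of $\rho(|\cdot|)$ is comparable to $(1+|\xi|^2)^{-s}$. The radial factor has the RKHS $W^{s,2}(\R^d)$ \cite{Wen}. By the product and restriction theorems for kernels \cite{Aron},
\begin{equation}\label{eq:H}
H_\kappa=\big\{(z\cdot h(z))|_\X:\ h\in W^{s,2}(\R^d;\R^d)\big\},
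\end{equation}
with a norm equivalent to the least norm of a representing $h$.

Put $\kappa_z=\kappa(z,\cdot)$. A positive operator $Q$ on $H_\kappa$ \emph{represents} $w$ if $w(z)=\ip{\kappa_z}{Q\kappa_z}$ on $\X$. By the spectral theorem, $w$ is represented by an operator of finite rank exactly when it is a finite sum of squares in $H_\kappa$. It is represented by one of finite trace exactly when $w=\sum_i\omega_i^2$ with $\sum_i\|\omega_i\|_{H_\kappa}^2<\infty$.

\subsection{Size of a Function at a Given Scale}
Fix $N$, and let $g$ be smooth with bounded $C^N$ norm. For $0\le j<N$ and $0<\lambda\le1$, set
\[
M_jg(z,\lambda)=\sum_{k=j}^{N-1}\lambda^k|D^kg(z)|+\lambda^N .
\]
Then $M_jg\lesssim\lambda^j$, and Taylor's formula gives
\begin{equation}\label{eq:slow}
M_jg(z,\lambda)\asymp M_jg(z',\lambda')\quad\text{if }|z-z'|\lesssim\lambda\asymp\lambda'.
\end{equation}
In particular, $g(z+\lambda\,\cdot)/M_0g(z,\lambda)$ is bounded in $C^N$ on bounded sets. The inequality $M_0g\le2M_jg$ says that the terms of order below $j$ do not dominate. It remains true when $\lambda$ increases.

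The next lemma, in the spirit of the Glaeser inequalities of \cite{GG}, says that a function is rarely dominated by its derivatives unless it is very small.

\begin{lemma}\label{lem:measure}
Let $0<\eta<1$, $N\eta\ge10$, $K\ge1$, and $\|g\|_{C^N(\R^n)}\le1$. Then for $0<\lambda<1$ the set
\[
E=\{z\in2B:\ |g(z)|\le KM_1g(z,\lambda),\ \ M_1g(z,\lambda)\ge\lambda^9\}
\]
has measure at most $C\lambda^{1-\eta}$. It is empty if $n=0$.
\end{lemma}
\begin{proof}
If $n=0$, then $M_1g=\lambda^N<\lambda^9$. Otherwise we may assume that $\lambda$ is small. Divide $\R^n$ into cubes of side $\lambda^\eta$. On one cube, let $T$ be the Taylor polynomial of $g$ of degree $N-1$ at the center. There $\lambda^k|D^k(g-T)|\lesssim\lambda^{N\eta}\le\lambda^{10}$ for $k<N$. Hence, at points of $E$ in this cube,
\[
|T|\lesssim M_1g\lesssim\sum_{1\le k<N}\lambda^k|D^kT| .
\]
There is a fixed finite set of directions $e$ such that $|D^kT|\lesssim\max_e|\partial_e^kT|$ for all $k<N$. So $|T|\lesssim\lambda^k|\partial_e^kT|\ne0$ for one such $e$ and some $k\ge1$.

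On the line through the point in direction $e$, $T$ is a nonconstant polynomial. It satisfies $|\partial_e^kT/T|\le(N/\delta)^k$, where $\delta$ is the distance to its nearest complex root. Thus $\delta\lesssim\lambda$, and such points occupy length $O(\lambda)$ on each line. By Fubini's theorem, $E$ fills a fraction $O(\lambda^{1-\eta})$ of the cube.
\end{proof}

\subsection{Stopping Scale and Partition of Unity}
Let $\cD\subset\R^d\times(0,1]$ be a set of ``degenerate'' pairs that contains $\R^d\times\{1\}$ and is stable under increasing $\lambda$. Its \emph{stopping scale} is the Lipschitz function
\[
\Lambda(z)=\tfrac12\inf\{\lambda+|z-z'|:(z',\lambda)\in\cD\}\in[0,\tfrac12].
\]
Two properties follow from the definition.
\begin{itemize}
\item[(D1)] If $\Lambda(z)>0$, then $(z,\Lambda(z))\notin\cD$.
\item[(D2)] If $\lambda\in(0,1]$ and $\lambda\ge\min\{1,3\Lambda(z)\}$, then $(z',\lambda)\in\cD$ for some $z'$ with $|z-z'|\le\lambda$.
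\end{itemize}
For any $0<c\le1/4$, Whitney's construction \cite[Section 1.4]{Hor} gives balls $B_q=B(z_q,c\Lambda_q)\subset2B$, where $\Lambda_q=\Lambda(z_q)>0$, and functions $\chi_q\in C_c^\infty(\frac12B_q)$ such that
\[
\sum_q\chi_q^2=1\ \text{ on }B\cap\{\Lambda>0\},\qquad|D^k\chi_q|\lesssim\Lambda_q^{-k},\qquad\Lambda\asymp\Lambda_q\ \text{ on }B_q .
\]
Each ball meets fewer than $J$ others, where $J$ depends only on $d$ and not on $c$. Hence the balls fall into $J$ \emph{classes}, each consisting of disjoint balls. We call $\|g(z_q+\Lambda_q\,\cdot)\|_{W^{s,p}}$ the \emph{rescaled norm} of $g$ at $q$.

\begin{lemma}\label{lem:sum}
Suppose that $g_q$ is supported in $\frac12B_q$ and that its rescaled norm at $q$ is at most $\mu(z)$ for every $z\in B_q$. Then
\begin{equation}\label{eq:cost}
\Big\|\sum_qg_q\Big\|_{W^{s,p}}^p\lesssim\int_{2B\cap\{\Lambda>0\}}\mu^p\Lambda^{-sp}\,dz .
\end{equation}
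\end{lemma}
\begin{proof}
Let $\tilde\chi_q$ be a standard cutoff supported in $B_q$ and equal to $1$ on $\frac12B_q$. For integer $s$, bounded overlap gives
\[
\Big\|\sum_q\tilde\chi_q\,G_q\big((\cdot-z_q)/\Lambda_q\big)\Big\|_{W^{s,p}}^p\lesssim\sum_q\Lambda_q^{d-sp}\|G_q\|_{W^{s,p}}^p
\]
for all sequences $(G_q)$. Real interpolation \cite[Section 1.18]{Tr78} extends this to all $s\ge0$. Now take $G_q=g_q(z_q+\Lambda_q\,\cdot)$ and use $|B_q|\asymp\Lambda_q^d$.
\end{proof}

\section{Sum of Squares on a Sobolev Space}\label{sec:sos}
Fix $0\le s<2+2/p$ and put $\eta=\frac12\min\{1,\,2p+2-sp\}$. Since $p\ge1$,
\begin{equation}\label{eq:exponents}
(4-s)p\ \ge\ (3-s)p+1\ \ge\ (2-s)p+2\ \ge\ 2\eta .
\end{equation}
Following Fefferman and Phong, we argue by induction on the dimension. The statement to be proved is the following.
\begin{itemize}
\item[$(\mathrm S_d)$] There are $N$ and $C$ such that every nonnegative smooth $w$ on $\R^d$ with $\|w\|_{C^N}\le1$ is, on $B$, a sum of $m(d)$ squares of functions with $W^{s,p}$ norm at most $C$.
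\end{itemize}
The statement $(\mathrm S_0)$ is trivial. \emph{We assume $(\mathrm S_{d-1})$ until the end of this section}, and write $z=(x,y)\in\R\times\R^{d-1}$. Each of the steps below has its own value of $N$.

\begin{definition}
A family of functions on $B$ is \emph{decomposable} if there are $c,C>0$ such that each member is, on $cB$, a sum of squares of functions with $W^{s,p}$ norm at most $C$, and the number of squares is bounded in terms of $d$ only.
\end{definition}

Let $\cF_j(N,K)$ be the family of smooth $W\ge0$ on $B$ with $\|W\|_{C^N}\le K$ and $\sum_{k\le j}|D^kW(0)|\ge1/K$. The classical argument treats $\cF_3$. The gain of regularity comes from treating $\cF_5$.

\subsection{Zeros of Order Two}
Let $W\ge0$ on $B$ with $\|W\|_{C^{2j}}\le K$. Since $W(\pm te)\ge0$, the Taylor polynomial of $t\mapsto W(te)$ of degree $2j-1$ satisfies
\begin{equation}\label{eq:odd}
|\text{odd part}|\le\text{even part}+Kt^{2j}.
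\end{equation}
We use two consequences, both obtained by taking $|t|\le\delta^{1/(2j)}$ for a small $\delta$.
\begin{itemize}
\item[(T1)] If the derivatives at $0$ of even order below $2j$ are at most $\delta$ in size, then those of odd order below $2j$ are $O(\delta^{1/(2j)})$.
\item[(T2)] If the derivatives at $0$ of even order below $2j-2$ are at most $\delta$ in size, then $\partial_e^{2j-2}W(0)\ge-C\delta^{1/j}$.
\end{itemize}

\begin{lemma}[The Fefferman--Phong step \cite{FP}]\label{lem:two}
There is $N$ such that $\cF_3(N,K)$ is decomposable for every $K$.
\end{lemma}
\begin{proof}
By (T1), $W(0)+|D^2W(0)|\ge c$. Let $\delta$ be small. If $W(0)\ge\delta$, take $\sqrt W$. Otherwise (T1) gives $|DW(0)|\lesssim\sqrt\delta$, and (T2) gives $\partial_x^2W(0)\ge c/2$ after a rotation. The implicit function theorem provides a solution of $\partial_xW(\xi(y),y)=0$ on a ball of fixed radius, bounded in $C^{N-1}$. On a ball of fixed radius we then have
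\[
W(x,y)=(x-\xi(y))^2U(x,y)+W(\xi(y),y),
\]
where $U$ is bounded in $C^{N-2}$ and bounded below by a positive constant. The first term is the square of a function bounded in $C^4$. Apply $(\mathrm S_{d-1})$ to the second term, multiplied by a cutoff.
\end{proof}

\subsection{Zeros of Order Four}
For $b=(b_2,b_3,b_4)$, let $\pi_b(T)=T^4+b_2T^2+b_3T+b_4$. Let $\mathcal P$ be the closed set of those $b$ for which $\pi_b\ge0$ on $\R$. Away from $b=0$, membership in $\mathcal P$ reduces to two scalar inequalities.

\begin{lemma}\label{lem:algebra}
Each point of $\mathcal P\setminus\{0\}$ has a neighborhood in $\R^3$ on which
\[
\pi_b(T)=(T^2-\tau)^2+\phi_1L_1(T)^2+\phi_2L_2(T)^2 .
\]
Here $\tau$, $\phi_1$, $\phi_2$ and the coefficients of the affine polynomials $L_1,L_2$ are smooth functions of $b$, and $\phi_1,\phi_2\ge0$ at the points of $\mathcal P$.
\end{lemma}
\begin{proof}
On $\mathcal P$ we have $b_4\ge0$, and $b_4=0$ forces $b_3=0$. So $I=b_2^2+12b_4$ is positive on $\mathcal P\setminus\{0\}$. Put $\tau=(\sqrt I-b_2)/6$ and $\alpha=b_2+2\tau$. Then $\tau\ge0$ on $\mathcal P$, and $3\tau^2+b_2\tau=b_4$. This gives
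\[
\pi_b(T)=(T^2-\tau)^2+\alpha(T^2+\tau)+b_3T .
\]
If $\tau>0$ at the given point, we use $\pi_b(\pm\sqrt\tau)=2\tau\alpha\pm b_3\sqrt\tau$ to write
\[
\alpha(T^2+\tau)+b_3T=\sum_\pm\frac{\pi_b(\pm\sqrt\tau)}{4\tau}\,(T\pm\sqrt\tau)^2 .
\]
If $\tau=0$ at the given point, then $\alpha=\sqrt I>0$ there, and nearby we write
\[
\alpha(T^2+\tau)+b_3T=\alpha\Big(T+\frac{b_3}{2\alpha}\Big)^2+\frac{4\tau\alpha^2-b_3^2}{4\alpha}.
\]
The last numerator is nonnegative on $\mathcal P$. Indeed, it equals $\pi_b(\sqrt\tau)\pi_b(-\sqrt\tau)/\tau$ where $\tau>0$, while $\tau=0$ implies $b_4=b_3=0$.
\end{proof}

The next proposition is the main step. An ordinary partition of unity would not suffice for it, because cutting $x^4$ into dyadic pieces along $\{x=0\}$ already restricts the order to $s<2+1/p$. We therefore keep one square, close to $(x^2)^2$, in a single piece across all scales.

\begin{proposition}\label{prop:quartic}
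There are $N$ and $C$ with the following property. Let
\[
w(x,y)=x^4+a_2(y)x^2+a_3(y)x+a_4(y)\ge0\quad\text{on }\R^d,
\]
where the $a_k$ are smooth and $\|a_k\|_{C^N}\le1$. Then $w$ is, on $B$, a sum of squares of functions with $W^{s,p}$ norm at most $C$, and the number of squares is bounded in terms of $d$.
\end{proposition}
\begin{proof}
Take $N\ge10/\eta$ large enough for $(\mathrm S_{d-1})$ and Lemma~\ref{lem:two}.

\emph{Step 1: the stopping scale.} Define
\[
R(y,\lambda)=\max_{k=2,3,4}\big(M_0a_k(y,\lambda)\big)^{1/k},
\]
which controls the size of the roots of $w(\cdot,y')$ for $|y'-y|\le\lambda$. Let $(z,\lambda)\in\cD$ if $\lambda=1$, or if both
\[
\text{(i)}\ \ M_0w(z,\lambda)\le2M_4w(z,\lambda)\qquad\text{and}\qquad\text{(ii)}\ \ \max_k|a_k(y)|^{1/k}\le\tfrac12R(y,\lambda).
\]
Both conditions remain true when $\lambda$ increases. Let $\Lambda$ be the stopping scale.

Let $z\in2B$ and $\lambda\asymp\Lambda(z)>0$. By (D2), (i) and \eqref{eq:slow}, we have $M_0w(z,\lambda)\lesssim\lambda^4$; this is trivial if $\Lambda(z)\ge1/3$. Since $\partial_x^3w=24x$, it follows that $|x|\lesssim\lambda$, and hence that $M_0w((0,y),\lambda)\lesssim\lambda^4$. Now $a_k$ is a constant multiple of $\partial_x^{4-k}w(0,\cdot)$, so $\lambda^l|D^la_k(y)|\lesssim\lambda^k$ for $l<k$. The same bound is trivial for $l\ge k$. Thus
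\begin{equation}\label{eq:slab}
|x|\lesssim\lambda,\qquad R(y,\lambda)\lesssim\lambda .
\end{equation}
At a pair satisfying (ii), the index $k$ that attains the maximum in $R$ has $M_0a_k\le2M_1a_k$. Hence, if $\Lambda(z)<1/3$, (D2) and \eqref{eq:slow} give
\begin{equation}\label{eq:vary}
R(y,\lambda)^k\asymp M_0a_k(y,\lambda)\asymp M_1a_k(y,\lambda)\quad\text{for some }k\in\{2,3,4\}.
\end{equation}
If $\Lambda(z)=0$, then $M_0w(z,\lambda)\lesssim\lambda^4$ for all $\lambda$, and so $x=0$ and $w(z)=0$.

\emph{Step 2: local decompositions.} Put $\mu(z)=\Lambda(z)R(y,\Lambda(z))$. Let $z_0=(x_0,y_0)\in2B$ with $\lambda=\Lambda(z_0)>0$. We claim that on $B(z_0,c\lambda)$,
\begin{equation}\label{eq:local}
w=(x^2+g)^2+\sum_i\omega_i^2,
\end{equation}
where $g(z_0+\lambda\,\cdot)$ and $\omega_i(z_0+\lambda\,\cdot)$ have $W^{s,p}$ norm $O(\mu(z_0))$, and the number of terms is bounded in terms of $d$.

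Set $R_0=R(y_0,\lambda)$, $\varepsilon=R_0/\lambda$, $X=x/\lambda$ and $Y=(y-y_0)/\lambda$. Then
\[
W:=\lambda^{-4}w=X^4+\varepsilon^2b_2(Y)X^2+\varepsilon^3b_3(Y)X+\varepsilon^4b_4(Y),
\]
where the functions $b_k(Y)=R_0^{-k}a_k(y_0+\lambda Y)$ are bounded in $C^N$ on bounded sets and $b(Y)\in\mathcal P$. By \eqref{eq:slab}, both $\varepsilon$ and $X_0=x_0/\lambda$ are bounded. As $\mu(z_0)=\varepsilon\lambda^2$, we need a decomposition of $W$ of the form \eqref{eq:local} near $(X_0,0)$, with norms $O(\varepsilon)$. By (D1), one of (i) and (ii) fails at $(z_0,\lambda)$.

Suppose that (i) fails. Since $|D^4w|\ge24$, we get $\sum_{k\le3}|D^kW(X_0,0)|\ge24$. Let $\varepsilon_0$ be a small constant. If $\varepsilon\ge\varepsilon_0$, apply Lemma~\ref{lem:two} and let the first square be zero. All norms are then $O(1)=O(\varepsilon)$. If $\varepsilon<\varepsilon_0$, then $W=X^4+O(\varepsilon^2)$ in $C^N$, which forces $|X_0|\ge c$. In this case $\sqrt W=X^2+O(\varepsilon^2)$ in $C^N$ near $(X_0,0)$, and the first square alone suffices.

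Suppose that (ii) fails. Then $b(0)$ lies in the compact set $\{b\in\mathcal P:\frac12\le\max_k|b_k|^{1/k}\le1\}$. Lemma~\ref{lem:algebra} therefore applies to $b(Y)$ for $|Y|\le c$, with uniform bounds. Substituting $T=X/\varepsilon$ gives
\[
W=\big(X^2-\varepsilon^2\tau(b(Y))\big)^2+\varepsilon^2\sum_{j=1,2}\phi_j(b(Y))\,\big(\varepsilon L_j(X/\varepsilon)\big)^2 .
\]
The functions $\tau(b(Y))$, $\phi_j(b(Y))$ and $\varepsilon L_j(X/\varepsilon)$ are bounded in $C^N$. We apply $(\mathrm S_{d-1})$ to the nonnegative functions $\phi_j(b(Y))$, multiplied by a cutoff. This proves the claim.

\emph{Step 3: gluing.} Take the Whitney balls for the radius $c$ of Step~2, and let $g_q,\omega_{q,i}$ be the functions in \eqref{eq:local} for $z_0=z_q$. Put $\bar g=\sum_q\chi_q^2g_q$. Then on $B$,
\begin{equation}\label{eq:glue}
w=(x^2+\bar g)^2+\sum_q\big(\chi_q(g_q-\bar g)\big)^2+\sum_{q,i}(\chi_q\omega_{q,i})^2 .
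\end{equation}
Where $\Lambda>0$, this follows by averaging \eqref{eq:local} with the weights $\chi_q^2$, since a mean square is the squared mean plus the variance. Where $\Lambda=0$, both sides vanish.

Within one class of balls the supports are disjoint, so a sum of squares is the square of the sum. Thus \eqref{eq:glue} reduces to a number of squares bounded in terms of $d$. By \eqref{eq:slow}, the values of $\mu$ on intersecting balls are comparable. Hence $\chi_q^2g_q$, $\chi_q(g_q-\bar g)$ and $\chi_q\omega_{q,i}$ have rescaled norms $O(\mu(z))$ for $z\in B_q$. By Lemma~\ref{lem:sum}, it remains to bound the integral in \eqref{eq:cost}.

\emph{Step 4: summation over scales.} The scales $\Lambda>1/4$ contribute a bounded amount. For dyadic $\lambda\le1/4$, the set $\{\lambda/2<\Lambda\le\lambda\}\cap2B$ lies in the slab $|x|\lesssim\lambda$. Consider the index $k$ in \eqref{eq:vary}. If $M_1a_k(y,\lambda)<\lambda^9$, then $R\lesssim\lambda^2$ and $\mu\lesssim\lambda^3$. Otherwise Lemma~\ref{lem:measure} confines $y$ to a set of measure $O(\lambda^{1-\eta})$, and $\mu\lesssim\lambda^2$ by \eqref{eq:slab}. By \eqref{eq:exponents}, the contribution of this scale is
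\[
O\big(\lambda^{(3-s)p+1}+\lambda^{(2-s)p+2-\eta}\big)=O(\lambda^\eta),
\]
which is summable.
\end{proof}

To pass from quartics to general functions, we use division by a polynomial with variable coefficients.

\begin{lemma}[Malgrange--Mather division; \cite{Mather}, {\cite[Section 7.5]{Hor}}]\label{lem:division}
For every smooth $W$ on $B$ there are smooth functions $U(x,y,\beta)$ and $E_j(y,\beta)$, defined on a fixed neighborhood of the origin, with $\beta\in\R^4$, such that
\begin{equation}\label{eq:division}
W(x,y)=U(x,y,\beta)\Big(x^4+\sum_{j=0}^3\beta_jx^j\Big)+\sum_{j=0}^3E_j(y,\beta)x^j .
\end{equation}
They can be chosen so that, for every $L$, their $C^L$ norms are $O(\|W\|_{C^N})$ with $N=N(L)$.
\end{lemma}

\begin{lemma}\label{lem:four}
There is $N$ such that $\cF_5(N,K)$ is decomposable for every $K$.
\end{lemma}
\begin{proof}
Let $\delta$ be small. If $\sum_{k\le3}|D^kW(0)|\ge\delta$, apply Lemma~\ref{lem:two}. Otherwise (T1) and (T2), with $j=3$, give $\partial_x^4W(0)\ge c$ after a rotation, where $c$ does not depend on $\delta$.

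In \eqref{eq:division} we then have $E_j(0,0)=O(\delta)$ and $U(0)=\partial_x^4W(0)/24$. Differentiating \eqref{eq:division} in $\beta$ shows that $\partial_\beta E(0,0)$ is triangular, with diagonal entries $-U(0)$. For small $\delta$, the implicit function theorem gives a solution of $E(y,\beta(y))=0$ on a ball of fixed radius. It is bounded in $C^L$ and satisfies $|\beta(y)|\lesssim\delta+|y|$.

Thus $W$ is the product of $U(x,y,\beta(y))$ and a monic quartic in $x$. When $\delta$ and $|y|$ are small, all real roots of the quartic lie inside a fixed interval on which $U$ is bounded below by a positive constant. Since $W\ge0$, the quartic is nonnegative on all of $\R$.

The coordinate $x+\beta_3(y)/4$ removes the cubic term and leaves coefficients $a_2,a_3,a_4$. Replacing $a_k$ by $\zeta(y)^ka_k$, with a cutoff $\zeta\ge0$, extends them to $\R^{d-1}$ and preserves nonnegativity. A fixed dilation of the first coordinate makes their $C^L$ norms at most $1$. For $L$ large, Proposition~\ref{prop:quartic} applies. We undo the changes of coordinates and multiply by $\sqrt U$.
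\end{proof}

\subsection{Existence of the Decomposition}
\begin{theorem}\label{th:sos}
For every $d\ge1$ there is an integer $m=m(d)$ with the following property. Let $1\le p<\infty$ and $0\le s<2+2/p$. Then every nonnegative $w\in C_c^\infty(\R^d)$ can be written as
\[
w=\omega_1^2+\dots+\omega_m^2,\qquad\|\omega_i\|_{W^{s,p}(\R^d)}\le C\|w\|_{C^N}^{1/2}.
\]
Here $N$ depends on $d,s,p$, and $C$ depends also on the diameter of the support of $w$.
\end{theorem}
\begin{proof}
By scaling and a cutoff, it suffices to complete the induction by proving $(\mathrm S_d)$. Take $N\ge10/\eta$ large enough for Lemma~\ref{lem:four}, and let $\|w\|_{C^N}\le1$. Let $\cD$ be the set of pairs with $M_0w\le2M_6w$, which includes all pairs with $\lambda=1$. By (D2) and \eqref{eq:slow}, $w$ vanishes where $\Lambda=0$, and
\begin{equation}\label{eq:six}
M_0w(z,\lambda)\asymp M_1w(z,\lambda)\asymp M_6w(z,\lambda)\lesssim\lambda^6\quad\text{if }\lambda\asymp\Lambda(z)>0 .
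\end{equation}
Put $\mu(z)=M_0w(z,\Lambda(z))^{1/2}$. By (D1), the functions $\mu(z)^{-2}w(z+\Lambda(z)\,\cdot)$ belong to $\cF_5(N,K)$ for a fixed $K$. Lemma~\ref{lem:four} gives $w=\sum_i\omega_{q,i}^2$ on each Whitney ball, with rescaled norms $O(\mu(z_q))$. Hence $w=\sum_{q,i}(\chi_q\omega_{q,i})^2$ on $B$. Summing within each class of balls leaves a number of squares bounded in terms of $d$.

It remains to bound the integral in \eqref{eq:cost}. On $\{\lambda/2<\Lambda\le\lambda\}$, the points with $M_1w(z,\lambda)<\lambda^9$ have $\mu\lesssim\lambda^4$. By \eqref{eq:six} and Lemma~\ref{lem:measure}, the other points have $\mu\lesssim\lambda^3$ and form a set of measure $O(\lambda^{1-\eta})$. The contribution of this scale is $O(\lambda^{(4-s)p}+\lambda^{(3-s)p+1-\eta})=O(\lambda^\eta)$, which is summable over dyadic $\lambda$.
\end{proof}

\section{Optimality of the Exponent}\label{sec:sharp}
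In this section $d\ge3$ and $z=(x,y)\in\mathbb C\times\R^{d-2}$, with $\mathbb C=\R^2$. By Hilbert's theorem, a nonnegative quartic in two variables is a sum of squares of quadratics. Delzell \cite{Delzell} showed that the quadratics cannot be chosen continuously at $|x|^4$. We let a quartic oscillate between two incompatible perturbations of $|x|^4$ as $y$ varies.

\subsection{An Oscillating Family of Quartics}
Let $\phi:\R\to[0,1]$ be smooth, with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[\frac12,\infty)$. For $n\ge1$, put $\epsilon=e^{-n}$, $\phi_\pm=\phi(\pm\sin ny_1)$, and
\begin{equation}\label{eq:un}
u_n(x,y)=\big(|x|^2-\epsilon^2\phi_+\big)^2+\big|x^2-\epsilon\phi_-\bar x\big|^2-|x|^4+\epsilon^5 .
\end{equation}
At every point one of $\phi_\pm$ vanishes, so one of the first two terms equals $|x|^4$. Hence $u_n\ge\epsilon^5>0$. Moreover, $u_n\to|x|^4$ with all derivatives, uniformly on bounded sets.

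\begin{lemma}\label{lem:oscillation}
Let $s>2+2/p$. If $|\Omega_n|^2=u_n$ almost everywhere on $B$, then $\|\Omega_n\|_{W^{s,p}(\R^d;\ell^2)}\to\infty$.
\end{lemma}
\begin{proof}
Suppose that a subsequence is bounded, and take $\sigma$ as in Lemma~\ref{lem:trace}. The scalar functions $h_n=|\Delta_x\Omega_n(0,\cdot)|$ are bounded in $W^{\sigma,p}$. By Rellich's theorem, a further subsequence converges to some $h$ in $L^p(Y)$, where $Y=\{|y|<\frac12\}$.

Let $Y_n^\pm=\{y\in Y:\pm\sin ny_1\ge\frac12\}$. If $\zeta^3=1$, then $\zeta^2=\bar\zeta$, and so $u_n(\epsilon\zeta,y)=\epsilon^5$ on both sets. At the center, $u_n(0,y)$ equals $\epsilon^4+\epsilon^5$ on $Y_n^+$ and $\epsilon^5$ on $Y_n^-$. Every quadratic polynomial $T$ on $\R^2$, with values in $\ell^2$, satisfies
\[
\frac13\sum_{\zeta^3=1}T(\epsilon\zeta)-T(0)=\frac{\epsilon^2}{4}\Delta T .
\]
Applying this to the Taylor polynomial of $\Omega_n(\cdot,y)$ at $0$, we obtain
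\[
\big|h_n(y)-4\epsilon^{-2}u_n(0,y)^{1/2}\big|\lesssim\epsilon^{1/2}+\epsilon^\sigma\|\Omega_n(\cdot,y)\|_{C^{2,\sigma}}
\]
for almost every $y\in Y_n^\pm$. By Lemma~\ref{lem:trace}, the right-hand side tends to $0$ in $L^p(Y)$. Therefore
\[
\int_{Y_n^+}|h-4|^p\,dy\to0\qquad\text{and}\qquad\int_{Y_n^-}|h|^p\,dy\to0 .
\]
The indicator functions of $Y_n^+$ and $Y_n^-$ both converge weak-$*$ to the constant $1/3$. Hence $h=4$ and $h=0$ almost everywhere on $Y$, a contradiction.
\end{proof}

\subsection{Insertion into a Lyapunov Function}
As in the flat counterexamples of \cite{BBCP,KS}, we accumulate rescaled obstructions at one point. Here this must be done without destroying the decrease along orbits.

\begin{theorem}\label{th:sharp}
Let $d\ge3$, and suppose that \eqref{eq:system} has a smooth strict Lyapunov function. Then it has a smooth strict Lyapunov function $v$ with the following property. For all $1\le p<\infty$ and $s>2+2/p$, there is no $\Omega\in W^{s,p}(\R^d;\ell^2)$ with $v=|\Omega|^2$ almost everywhere on $\X$.
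\end{theorem}
\begin{proof}
Let $V$ be the given Lyapunov function. Choose $z_j\in\mathrm{int}(\X)$ with $V(z_j)$ strictly decreasing to $0$. On the compact set $\X\cap\{V\ge V(z_j)/2\}$, the function $V-V\circ f$ has a positive minimum. So there are disjoint intervals $I_j=[\alpha_j,\beta_j]\subset(0,\infty)$, with $\alpha_j<V(z_j)<\beta_j$, such that $V(z)$ and $V(f(z))$ never lie in the same $I_j$.

Choose balls $B(z_j,2\varrho_j)\subset\X\cap V^{-1}(I_j)$, and cutoffs $0\le\zeta_j\le1$ supported in them and equal to $1$ on $B(z_j,\varrho_j)$. Let $\theta_j:\R\to[0,2]$ be smooth, zero on $(-\infty,\alpha_j]$, strictly increasing on $[\alpha_j,\infty)$, and such that $\theta_j(\beta_j)=1$. After division by a common constant, we may assume that $u_n\le1$ on $2B$ for all $n$. Define
\[
v=\sum_j\gamma_j\Big[\Big(1-\sum_{k\le j}\zeta_k\Big)\theta_j(V)+\zeta_j\tilde u_j\Big],\qquad\tilde u_j(z)=u_{n_j}\Big(\frac{z-z_j}{\varrho_j}\Big),
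\]
and put $\delta_j=\inf_{2B}u_{n_j}\in(0,1]$.

Let $(s_j,p_j)$ list the rational pairs with $p\ge1$ and $s>2+2/p$, each infinitely often. We choose $\gamma_1,n_1,\gamma_2,n_2,\dots$ in this order. First take $\gamma_j>0$ so small that the $j$th term of $v$ has $C^j$ norm at most $2^{-j}$ on $jB$, whatever $n_j$ is. For $j>1$ we also require $\gamma_j\le\gamma_{j-1}\delta_{j-1}/4$. Then, by Lemma~\ref{lem:oscillation}, take $n_j$ so large that
\begin{equation}\label{eq:large}
|\Omega|^2=\gamma_j\tilde u_j\ \text{ on }B(z_j,\varrho_j)\quad\Longrightarrow\quad\|\Omega\|_{W^{s_j,p_j}}\ge j .
\end{equation}
The function $v$ is smooth and nonnegative, and $v(0)=0$.

Next we check the decrease. The function $\Theta=\sum_j\gamma_j\theta_j$ is continuous and strictly increasing on $[0,\infty)$. Since $\zeta_k\theta_j(V)=0$ for $k>j$, we have
\[
v=\Big(1-\sum_k\zeta_k\Big)\Theta(V)+\sum_j\zeta_j\gamma_j\tilde u_j .
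\]
On the support of $\zeta_j$,
\[
\Theta(\alpha_j)\le2\sum_{k>j}\gamma_k\le\gamma_j\delta_j\le\gamma_j\tilde u_j\le\gamma_j\le\Theta(\beta_j).
\]
So $\Theta^{-1}(v(z))$ either equals $V(z)$ or lies in the same interval $I_j$ as $V(z)$. For $z\ne0$, the numbers $V(f(z))<V(z)$ do not share an interval. Hence $v(f(z))<v(z)$.

Finally, suppose that $v=|\Omega|^2$ on $\X$, with $\Omega\in W^{s,p}$ and $s>2+2/p$. After multiplication by a cutoff, $\Omega$ belongs to $W^{s',p'}$ for some listed pair with $s'<s$ and $p'\le p$. Since $v=\gamma_j\tilde u_j$ on $B(z_j,\varrho_j)$, this contradicts \eqref{eq:large}.
\end{proof}

Taking $f\equiv0$ and $V=|z|^2$, and cutting $v$ off outside $\X$, we obtain the following.

\begin{corollary}
For $d\ge3$, there is a nonnegative $w\in C_c^\infty(\R^d)$ that is not a finite sum of squares in $W^{s,p}$ for any $1\le p<\infty$ and $s>2+2/p$.
\end{corollary}

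\section{Lyapunov Function as an Exact Sum of Squares}\label{sec:lyap}
We now return to the linear--radial kernel, for which $p=2$ and the critical exponent is $3$.

\subsection{Representation by Operators of Finite Rank}
The linear factor in the kernel requires a separate argument at the equilibrium.

\begin{theorem}\label{th:rank}
Let $\kappa$ be a linear--radial kernel of order $d/2<s<\min\{3,\,d/2+1\}$. Then every smooth decay rate, and in particular every smooth strict Lyapunov function, is represented by a positive operator on $H_\kappa$ of rank at most $d+2m(d)$.
\end{theorem}
\begin{proof}
By the Morse lemma with parameters, there are smooth coordinates $\psi$ centered at $0$ in which
\[
w=\psi_1^2+\dots+\psi_k^2+w_1(\psi_{k+1},\dots,\psi_d),
\]
where $w_1$ has zero $2$-jet at $0$. Since $w_1\ge0$, its cubic part vanishes too. Let $0\le\chi\le1$ be a cutoff supported in the chart and equal to $1$ near $0$. The functions $\chi\psi_i$ belong to $H_\kappa$ by \eqref{eq:H} and Hadamard's lemma. The remainder $\tilde w=w-\sum_{i\le k}(\chi\psi_i)^2$ is smooth, nonnegative, and $O(|z|^4)$ at the origin.

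Choose $\theta\in C_c^\infty(\{\frac12<|z|<2\})$ with $\sum_{j\in\mathbb Z}\theta(2^jz)^2=1$ for $z\ne0$. Only the indices $j\ge j_0$ matter on $\X$. For these, the functions $2^{4j}\tilde w(2^{-j}\,\cdot)$ are bounded in $C^N(4B)$ for every $N$. By Theorem~\ref{th:sos}, they equal $\sum_{i\le m}G_{j,i}^2$ on $2B$, with $G_{j,i}$ bounded in $W^{s,2}$. Hence $\tilde w=\sum_{j,i}\omega_{j,i}^2$ on $\X$, where
\[
\omega_{j,i}(z)=2^{-2j}(\theta G_{j,i})(2^jz)=z\cdot2^{-j}h_{j,i}(2^jz),\qquad h_{j,i}(\xi)=\frac{\xi}{|\xi|^2}\,\theta(\xi)G_{j,i}(\xi).
\]
By \eqref{eq:H}, $\|\omega_{j,i}\|_{H_\kappa}\lesssim2^{-j(1+d/2-s)}$, which is summable in $j$. Indices $j$ of the same parity give disjoint supports. Summing separately over even and odd $j$ writes $\tilde w$ as a sum of $2m$ squares in $H_\kappa$.
\end{proof}

The next statement concerns the series solution of the operator Lyapunov equation from \cite[Theorem 1]{TY}. Suppose that $A$ is bounded on $H_\kappa$ with spectral radius $r(A)<1$. If $Q\ge0$ has finite trace, then $\tr(A^tQA^{*t})\le\|A^t\|^2\tr Q$, and so
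\begin{equation}\label{eq:P}
P=\sum_{t\ge0}A^tQA^{*t}
\end{equation}
has finite trace and solves $APA^*-P=-Q$. If $Q$ represents $w$, then $P$ represents $\sum_tw\circ f^t$, because $A^*\kappa_z=\kappa_{f(z)}$.

\begin{corollary}
Let $\kappa$ be as in Theorem~\ref{th:rank}, and suppose that $A$ is bounded on $H_\kappa$ with $r(A)<1$. Then for every smooth decay rate $w$, the function $\sum_tw\circ f^t$ is represented by a positive solution of finite trace of an operator Lyapunov equation whose right-hand side has rank at most $d+2m(d)$.
\end{corollary}

\subsection{The Critical Dimension}
\begin{theorem}\label{th:trace}
Let $d\ge3$, suppose that \eqref{eq:system} has a smooth strict Lyapunov function, and let $v$ be given by Theorem~\ref{th:sharp}. Let $\kappa$ be any linear--radial kernel of order $s>\max\{3,d/2\}$.
\begin{enumerate}
\item No positive operator of finite trace represents $v$.
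\item If $A$ is bounded on $H_\kappa$ and $r(A)<1$, the same holds for the decay rate $w=v-v\circ f$.
\item Let $z^{(1)},z^{(2)},\dots$ be dense in $\X$. If the quadratic form of $P_n\ge0$ agrees with $v$ at the first $n$ of these points, then $\tr P_n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
A representation of finite trace gives $v=\sum_i\omega_i^2$ with $\sum_i\|\omega_i\|_{H_\kappa}^2<\infty$. By \eqref{eq:H}, $(\omega_i)$ extends to an element of $W^{s,2}(\R^d;\ell^2)$. This contradicts Theorem~\ref{th:sharp} and proves the first assertion.

If $r(A)<1$, then $\rho(0)^{1/2}|f^t(z)|=\|A^{*t}\kappa_z\|\to0$, so that $\sum_tw\circ f^t=v$. The second assertion now follows from the first and \eqref{eq:P}.

If the traces of the $P_n$ were bounded along a subsequence, a further subsequence would converge in the weak operator topology. The limit would be positive, and of finite trace by Fatou's lemma. Its quadratic form would be continuous and equal to $v$ on a dense set, contrary to the first assertion.
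\end{proof}

The range of orders in Theorem~\ref{th:rank} is nonempty for $d\le5$. For $d\ge6$, every order $s>d/2$ exceeds $3$, and Theorem~\ref{th:trace} applies, for instance with $f\equiv0$. This answers the question of the introduction.

\begin{corollary}
The following are equivalent: (i) some linear--radial kernel represents every smooth decay rate by a positive operator of finite rank; (ii) some linear--radial kernel does so by positive operators of finite trace; (iii) $d\le5$.
\end{corollary}

\begin{example}
The Mat\'ern kernel with parameter $\nu>0$ has order $s=d/2+\nu$. For $d=4$, it gives exact sums of squares for all smooth decay rates if $\nu<1$, and not if $\nu>1$. For $d=5$ the threshold is $\nu=1/2$. The orders $s=d/2+k$ with integer $k\ge1$, which are used in \cite{TY}, fail in every dimension $d\ge5$.
\end{example}

\section{Conclusion}
We have shown that nonnegative smooth functions with compact support are finite sums of squares in $W^{s,p}$ for $s<2+2/p$, and that this exponent cannot be increased when $d\ge3$. For Koopman-based Lyapunov analysis, the sum-of-squares assumption on a smooth decay rate therefore holds automatically up to dimension five, provided that the kernel is rough enough. From dimension six on, representability by an operator of finite trace is a real restriction for every linear--radial Sobolev kernel.

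Several cases are not covered. We have not decided the endpoint $s=2+2/p$, and we claim no optimality for $d\le2$. For the linear--radial kernel in dimension three, the orders $5/2\le s\le3$ lie between Theorems~\ref{th:rank} and~\ref{th:trace}. Operators of infinite trace were not considered. Finally, the number of derivatives $N$ in our proof grows without bound as $s$ approaches $2+2/p$, and it would be useful to know how many are really needed.

\end{document}
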